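\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CBO}{\texorpdfstring{CB\textsuperscript{2}O}{CB2O}}
\newcommand{\tg}{\theta^*_{\mathrm{good}}}
\newcommand{\minL}{\underline{L}}
\newcommand{\minG}{\underline{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ann}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bfseries After the Hitting Time: Mean-Field \CBO{} Does Not Settle at the Bi-Level Solution}
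\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consensus-based bi-level optimization (\CBO) minimizes an upper-level objective $G$ over the minimizers of a lower-level objective $L$. Its mean-field dynamics is known to reach any prescribed neighborhood of the solution if the quantile parameter $\beta$ and the slack $\delta_q>0$ are small and the weight parameter $\alpha$ is large. We ask whether the swarm then goes on to form a consensus, and where. Let $d\ge2$ and $\alpha\ge C\log(1/\beta)$. For convex $G$, we prove that a consensus can only form near an unconstrained minimizer of $G$, regardless of $L$. For nonconvex $G$, under a nondegeneracy condition, the swarm either leaves a fixed neighborhood of the feasible set or never converges. Both results hold for arbitrarily small positive slack and for all noise levels covered by the known theory. They rest on a lower bound for the local mass of the swarm that is polynomial in its variance and uniform in time. For weak noise we also determine the motion. The swarm travels along the Pareto front, with $L$ increasing at speed close to $\lambda\delta_q$, and for strongly convex $G$ it ends near the minimizer of $G$. Finally, we construct smooth objectives for which the swarm circles a closed curve forever, even with zero slack.
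\end{abstract}

\tableofcontents

\section{Introduction}

A simple bi-level optimization problem asks for the best minimizer of one function as judged by a second one,
\begin{equation}\label{eq:bilevel}
  \tg:=\argmin_{\theta\in\Theta}G(\theta),\qquad \Theta:=\argmin_{\theta\in\R^d}L(\theta).
\end{equation}
Such problems occur when many models fit the data equally well and one has to be chosen for its sparsity or robustness. Typically the objectives conflict, so that $\tg$ is not a critical point of $G$.

Garc\'ia Trillos, Li, Riedl and Zhu~\cite{cb2o} proposed a derivative-free particle method for \eqref{eq:bilevel}, called consensus-based bi-level optimization (\CBO). It selects the fraction $\beta$ of the particles with the lowest values of $L$ and averages them with weights $e^{-\alpha G}$. All particles drift towards this consensus point and diffuse in proportion to their distance from it. In the mean-field model analyzed in~\cite{cb2o}, the selection threshold is raised by a small slack $\delta_q>0$, which is introduced there as a technical device.

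The convergence theorem for this model, \cite[Theorem~2.7]{cb2o}, concerns a hitting time. Given $\varepsilon>0$ and a small enough $\delta_q$, it provides $\beta_0$, $\alpha_0$ and $T^*$ such that, for all $\beta<\beta_0$ and $\alpha>\alpha_0$, the quantity $W_2^2(\rho_t,\delta_{\tg})/2$ decays exponentially until it equals $\varepsilon$ at some time $T\le T^*$. Here $\rho_t$ is the law of a typical particle. One would expect the swarm to keep contracting after time $T$ and to come to rest near $\tg$. We examine this expectation.
\begin{center}
\emph{Does mean-field \CBO{} ever reach a consensus, and if so, where?}
\end{center}

The expectation is false for large $\alpha$, and the reason is easy to describe. Suppose the swarm has gathered near a point $z$. The selection threshold is then close to $L(z)+\delta_q$, so it admits points that are slightly worse than $z$ for $L$ and slightly better for $G$. If the swarm has enough mass there, the consensus point moves to them. The swarm follows, the quantile rises, and the slack is granted again. The same mechanism makes lexicographic choice with a tolerance intransitive~\cite{tversky}.

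The difficulty is the condition on the mass. A contracting swarm empties its surroundings exponentially fast, and a fixed $\alpha$ can compensate for this only during a finite time. Indeed, every Dirac mass in the search region is a stationary solution. We have to show that the motion of the consensus point replenishes the mass on which that motion depends.

\subsection{Contributions}

Our first result locates the possible consensus points. For convex $G$ and $\alpha\ge C\log(1/\beta)$, every limit of $\rho_t$ is a Dirac mass at an almost minimizer of $G$ on $\R^d$ (Theorem~\ref{thm:convex}). The lower-level objective may be nonconvex and nonsmooth, and it does not appear in the conclusion. For nonconvex $G$, we show that the variance stays above $c\beta$ for as long as the mean stays near $\Theta$ (Theorem~\ref{thm:nonconvex}). Both theorems apply inside the parameter range of \cite[Theorem~2.7]{cb2o}.

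Next, we describe the dynamics for weak noise. For strongly convex $G$, the swarm reaches the minimizer of $G$ up to an arbitrarily small error and remains there (Theorem~\ref{thm:limit}). Near a regular part of the Pareto front, it climbs the front at an explicit speed (Theorem~\ref{thm:speed}). We also give an example with a perpetual macroscopic oscillation, which does not need the slack (Theorem~\ref{thm:cycle}).

The main tool is Proposition~\ref{prop:mass}. In dimension $d\ge2$, it shows that variance $v$ produces mass at least $v^C$ in every ball of a given radius in the search region, after a delay of order $\log(1/v)$. It holds for an arbitrary bounded path of the consensus point, so it also applies to other consensus-based methods with isotropic noise.

\subsection{Related Works}

\paragraph{Related works in consensus-based bi-level optimization.}
The model and its hitting-time theorem are due to~\cite{cb2o}, and an application to federated learning is given in~\cite{attack}. Chao, Sun, Riedl, Khadiv and Etesami~\cite{soft} replace the hard selection by a smooth one and obtain guarantees for both the mean-field and the particle dynamics. Their analysis also ends at the hitting time. We are not aware of a published result on the behavior of either model as $t\to\infty$.

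\paragraph{Related works in the long-time analysis of consensus-based optimization.}
Consensus-based optimization (CBO) was introduced in~\cite{pinnau}. Consensus formation for well-prepared data was proved in~\cite{carrillo}, and the hitting-time framework comes from~\cite{fkr}. Results on infinite time horizons for modified CBO dynamics include~\cite{rescaled,bianchi,freezing}. They confirm the picture suggested by the finite-time theory, whereas ours show that this picture is misleading for \CBO.

\paragraph{Related works on lower bounds for the mass.}
Fornasier, Klock and Riedl~\cite[Proposition~4.6]{fkr} show that the mass of a fixed ball decays at most exponentially. Our Lemma~\ref{lem:bump} is their test function argument with a moving center. Fornasier and Sun~\cite{positivity} prove regularity and qualitative positivity for the CBO equation. At fixed $\alpha$ and on an infinite horizon we need a quantitative bound that does not deteriorate with time.

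\subsection{Organization}

Section~\ref{sec:main} defines the dynamics and states the results. Section~\ref{sec:proofs1} contains the mass estimate and the proofs of the two theorems on consensus formation. Section~\ref{sec:proofs2} treats weak noise, and Section~\ref{sec:conclusions} lists what remains open. Three auxiliary facts are proved in Appendix~\ref{sec:appendix}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for closed balls, and $B_r:=B_r(0)$. The Wasserstein distance of order two is $W_2$, and $\mathcal P_4(\R^d)$ is the set of probability measures with finite fourth moment. We put $\minL:=\min L$ and, if it exists, $\minG:=\min G$. Unless stated otherwise, positive constants $c,C$ may depend on $d,\lambda,\sigma,R,\delta_q,L,G,\rho_0$ and on auxiliary quantities fixed in the statement at hand. They do not depend on $\alpha$, on $\beta$, on time, or on the solution.

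\section{The Mean-Field \CBO{} Dynamics and Main Theoretical Results}\label{sec:main}

\subsection{The Mean-Field \CBO{} Dynamics}

We use the model of \cite[Section~2.1]{cb2o}. For a probability measure $\varrho$, the quantiles of $L$ and the selection threshold are
\[
 q_a[\varrho]:=\inf\{q:\varrho(L\le q)\ge a\},\qquad
 \ell[\varrho]:=\frac2\beta\int_{\beta/2}^{\beta}q_a[\varrho]\,da+\delta_q .
\]
With $Q(\ell):=\{\theta\in B_R:L(\theta)\le\ell\}$, the weighted law of the selected particles and the consensus point are
\[
 \pi[\varrho]:=\frac{\one_{Q(\ell[\varrho])}\,e^{-\alpha G}\varrho}{\int_{Q(\ell[\varrho])}e^{-\alpha G}\,d\varrho},
 \qquad m[\varrho]:=\int\theta\,d\pi[\varrho](\theta)\in B_R .
\]

\begin{definition}[Solution]
A solution is the family of laws $(\rho_t)_{t\ge0}$ of a process satisfying
\begin{equation}\label{eq:sde}
 dX_t=-\lambda(X_t-m_t)\,dt+\sigma|X_t-m_t|\,d\mathsf B_t,\qquad X_0\sim\rho_0,
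\end{equation}
where $\mathsf B$ is a standard Brownian motion in $\R^d$, and $m_t:=m[\rho_t]$ is well defined and continuous in $t$.
\end{definition}

Solutions on bounded intervals are constructed in \cite[Theorem~2.4]{cb2o}, and Lemma~\ref{lem:existence} provides global ones. Our results hold for every solution, so uniqueness is not needed. We abbreviate $\ell_t:=\ell[\rho_t]$, $Q_t:=Q(\ell_t)$ and $\pi_t:=\pi[\rho_t]$, and we write
\[
 z_t:=\E X_t,\qquad V_t:=\E|X_t-z_t|^2,\qquad U_t:=|m_t-z_t|.
\]

\begin{assumption}\label{asm}
The following conditions are in force in the whole paper.
\begin{enumerate}[label=S\arabic*,leftmargin=35pt]
\item $d\ge2$, $\sigma>0$, $2\lambda>d\sigma^2$, $\alpha>0$, $\beta\in(0,1/2]$ and $\delta_q\ge0$.
\item $L$ and $G$ are continuous, and the level sets of $L$ are Lebesgue null. Problem~\eqref{eq:bilevel} has a unique solution, and $|\tg|<R$.
\item $\rho_0\in\mathcal P_4(\R^d)$ is not a Dirac mass.
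\end{enumerate}
\end{assumption}

\subsection{Where Consensus Can Form}\label{sec:results1}

If $\delta_q>0$ and $\rho_t$ has a weak limit, then $V_t\to0$ and the limit is a Dirac mass (Lemma~\ref{lem:dirac}). The first theorem says where this mass can be.

\begin{theorem}[Consensus forms only at minimizers of $G$]\label{thm:convex}
Let $\delta_q>0$. Let $G\in C^2(\R^d)$ be convex, with a nonempty set of minimizers contained in the interior of $B_R$. For every $\varepsilon>0$ there is $C$ such that, if $\alpha\ge C\log(1/\beta)$, every solution with $V_t\to0$ satisfies
\[
 \limsup_{t\to\infty}G(z_t)\le\minG+\varepsilon .
\]
In particular, if $\rho_t$ converges weakly, its limit is $\delta_\theta$ for some $\theta$ with $G(\theta)\le\minG+\varepsilon$.
\end{theorem}

Suppose that $G(\tg)>\minG$, and take for $\varepsilon$ half of the gap. Choose $\delta_q$ and $\beta$ as required by \cite[Theorem~2.7]{cb2o}, for any desired accuracy. For all large $\alpha$, the swarm attains that accuracy by time $T^*$. Nevertheless it does not converge to any point of $\{G>\minG+\varepsilon\}$, a neighborhood of $\tg$ that is independent of all hyperparameters. This applies, for instance, to a Himmelblau function $L$ and a paraboloid $G$, the setting of \cite[Figure~1]{cb2o}.

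For nonconvex $G$ we impose a condition on the Pareto front of $(L,G)$, which we parametrize by the level of $L$ as in the $\epsilon$-constraint method~\cite{haimes}.

\begin{definition}[Regular front]\label{def:front}
The front is regular on $[\ell_-,\ell_+]$ if, for every $\ell$ in this interval, $G$ has a unique minimizer $p(\ell)$ on $Q(\ell)$, the map $p$ is continuous, and $L(p(\ell))=\ell$.
\end{definition}

If $L$ and $G$ are $C^2$ near $\tg$, the matrix $\nabla^2L(\tg)$ is positive definite and $\nabla G(\tg)\ne0$, then the front is regular on $[\minL,\ell_+]$ for some $\ell_+>\minL$ (Lemma~\ref{lem:front}).

\begin{theorem}[No rest near the feasible set]\label{thm:nonconvex}
Let the front be regular on $[\minL,\ell_+]$, let $0<\delta_q\le(\ell_+-\minL)/4$, and set $K:=\{L\le(\minL+\ell_+)/2\}$. For every $t_0\ge0$ there are $c,C$ such that, if $\alpha\ge C\log(1/\beta)$, every solution and every $t_1\ge t_0$ satisfy
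\[
 z_t\in K\text{ for all }t\in[t_0,t_1]
 \quad\Longrightarrow\quad
 V_t\ge c\beta\text{ for all }t\in[0,t_1].
\]
In particular, either the mean leaves $K$ at some time $t\geq t_0$, or $\rho_t$ has no weak limit.
\end{theorem}

The set $K$ is a neighborhood of $\Theta$ that does not depend on the hyperparameters. One may take $t_0=T^*$, since $T^*$ is independent of $\alpha$ and $\beta$.

\subsection{The Motion of the Swarm under Weak Noise}\label{sec:results2}

For weak noise, the only destination allowed by Theorem~\ref{thm:convex} is actually reached.

\begin{theorem}[The lower-level objective is forgotten]\label{thm:limit}
Let $\delta_q>0$, and let $G\in C^2(\R^d)$ be strongly convex with minimizer $\theta_G$, where $|\theta_G|<R$. Fix $\beta$, $\lambda$ and $\rho_0$. There is $\sigma_0>0$ with the following property. For all $\sigma\in(0,\sigma_0]$ and $\varepsilon>0$ there are $T_1$ and $\alpha_1$ such that every solution with $\alpha\ge\alpha_1$ satisfies
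\[
 W_2(\rho_t,\delta_{\theta_G})\le\varepsilon\qquad\text{for all }t\ge T_1 .
\]
\end{theorem}

The next result gives the route and the speed. Its restriction on the noise is independent of the slack.

\begin{theorem}[Speed along the Pareto front]\label{thm:speed}
Let $L\in C^2(\R^d)$, let the front be regular on $[\ell_-,\ell_+]$ with $p$ Lipschitz, and let $\ell_-<a<b<\ell_+$. There are $c,C$, depending only on these data and on $R$, with the following property. Assume that $B_R\subset\supp\rho_0$ and
\[
 0<\delta_q\le c,\qquad
 \kappa:=\sqrt{\frac{d\sigma^2}{\lambda\beta}}\le c,\qquad
 \omega:=\frac{W_2(\rho_0,\delta_{p(a)})}{\sqrt\beta}\le c .
\]
Then, for all sufficiently large $\alpha$ and every solution, $L(z_t)$ reaches the value $b$. Until that time,
\begin{align*}
 |L(z_t)-a-\lambda\delta_qt|&\le C\omega+C(\kappa+\delta_q)\,\lambda\delta_qt,\\
 W_2\big(\rho_t,\delta_{p(L(z_t))}\big)&\le C\big(\omega e^{-\lambda t/4}+\delta_q\big).
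\end{align*}
\end{theorem}

The departure thus takes a time of order $1/(\lambda\delta_q)$. By contrast, the horizon $T^*$ of the hitting-time theorem is only logarithmic in the accuracy.

The results so far depend on the slack. The last one shows that the quantile selection alone can prevent a consensus.

\begin{theorem}[Perpetual oscillation]\label{thm:cycle}
Let $d\ge3$ and $R=30$. There are smooth functions $L,G$, a smooth simple closed curve $\Gamma$ with $\tg\notin\Gamma$, and $c>0$ depending only on these objects, with the following property. Let $h\in(0,c]$, and assume that $B_R\subset\supp\rho_0$ and
\[
 0\le\delta_q\le ch,\qquad d\sigma^2\le c^2h^2\beta\lambda,\qquad
 \min_{x\in\Gamma}W_2(\rho_0,\delta_x)\le ch\sqrt\beta .
\]
Then, for all sufficiently large $\alpha$, every solution satisfies $\dist(z_t,\Gamma)\le h$ and $V_t\le h^2$ for all $t\ge0$. Moreover, $z_t$ completes a turn along $\Gamma$ in every time interval of length $2\pi/\lambda$.
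\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:cycle} uses the threshold only through the bounds $q_{\beta/2}[\rho_t]\le\ell_t-\delta_q\le q_\beta[\rho_t]$. It therefore also covers the plain threshold $\ell_t=q_\beta[\rho_t]$ implemented in~\cite{cb2o}. There is no conflict with \cite[Theorem~2.7]{cb2o}, in which $\beta$ is chosen small after $\sigma$ and $\rho_0$ have been fixed.
\end{remark}

\section{Proof Details for Section~\ref{sec:results1}}\label{sec:proofs1}

\subsection{Proof Sketch}

The weights $e^{-\alpha G}$ detect the best selected points as long as
\[
 \mu_r(t):=\inf_{x\in B_R}\rho_t(B_r(x))
\]
is not exponentially small in $\alpha$. In that case the slack keeps the consensus point of a concentrated swarm away from its mean, which generates variance. By Proposition~\ref{prop:mass}, the variance in turn keeps $\mu_r$ from becoming small. Closing this loop proves Theorem~\ref{thm:nonconvex}.

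For Theorem~\ref{thm:convex} we consider the last time at which the variance equals $e^{-c_0\alpha}$. The same reasoning shows that the mean almost minimizes $G$ shortly afterwards. We must then exclude that the nearly collapsed swarm drifts uphill over a very long time. Up to a small error, such a drift can only come from the tails of $\rho_t$. Mass in the tails also spreads to a selected ball on the downhill side, where it receives an exponentially large weight, and this effect dominates.

\subsection{Time-Evolution of the Mean and the Variance}

It\^o's formula gives
\begin{equation}\label{eq:moments}
 \dot z_t=\lambda(m_t-z_t),\qquad \dot V_t=-(2\lambda-d\sigma^2)V_t+d\sigma^2U_t^2 .
\end{equation}
Put $R_0:=\max\{R,|z_0|\}$. Then $|z_t|\le\min\{R_0,R+e^{-\lambda t}|z_0|\}$ and $U_t\le2R_0$, so $V_t$ is bounded. We also read off that
\begin{gather}
 V_t\ge e^{-2\lambda(t-s)}V_s\quad\text{for }t\ge s,\label{eq:Vlower}\\
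 V\le v\text{ on }[s,s+1]\quad\Longrightarrow\quad\min_{[s,s+1]}U^2\le\frac{(1+2\lambda)v}{d\sigma^2}.\label{eq:Usmall}
\end{gather}

If $V_t\le\beta\eta^2/4$, Chebyshev's inequality leaves mass at most $\beta/4$ outside $B_\eta(z_t)$. Every quantile of order $a\in[\beta/2,\beta]$ then lies in the range of $L$ on this ball. Thus
\begin{equation}\label{eq:quantile}
 V_t\le\beta\eta^2/4\quad\Longrightarrow\quad
 \min_{B_\eta(z_t)}L\le\ell_t-\delta_q\le\max_{B_\eta(z_t)}L .
\end{equation}
For $\delta_q>0$, we fix $\eta_0\in(0,1]$ such that $|L(\theta)-L(\theta')|\le\delta_q/4$ whenever $\theta,\theta'\in B_{R_0+1}$ and $|\theta-\theta'|\le\eta_0$. Then
\begin{equation}\label{eq:slack}
 V_t\le\beta\eta_0^2/4\quad\Longrightarrow\quad
 |\ell_t-L(z_t)-\delta_q|\le\delta_q/4\ \text{ and }\ B_{\eta_0}(z_t)\cap B_R\subset Q_t .
\end{equation}

\subsection{A Lower Bound for the Probability Mass in Terms of the Variance}

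In this subsection, $m:[0,\infty)\to B_R$ may be any continuous path. The generator of \eqref{eq:sde} is
\[
 \mathcal L_t=-\lambda(\theta-m_t)\cdot\nabla+\frac{\sigma^2}2|\theta-m_t|^2\Delta .
\]
We first show that mass can be carried along any path that moves only while it is away from $m_t$.

\begin{lemma}[Moving test function, cf.\ {\cite[Proposition~4.6]{fkr}}]\label{lem:bump}
Let $r,M>0$ and $\phi_r(y):=(1-|y|^2/r^2)_+^3$. Let $x:[s,t]\to B_M$ be Lipschitz, with $|\dot x_\tau|\le M|\theta-m_\tau|$ for almost every $\tau$ and all $\theta\in B_r(x_\tau)$. Then, with $C$ independent of the path,
\[
 \int\phi_r(\theta-x_t)\,d\rho_t\ge e^{-C(t-s)}\int\phi_r(\theta-x_s)\,d\rho_s .
\]
\end{lemma}

\begin{proof}
The function $\phi_r$ is $C^2$. On its support write $y=\theta-x_\tau$, $k=1-|y|^2/r^2$ and $D=|\theta-m_\tau|$. A direct computation and Young's inequality give
\begin{align*}
 (\partial_\tau+\mathcal L_\tau)\phi_r(\theta-x_\tau)
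 &\ge-\frac{6(M+\lambda)Dk^2|y|}{r^2}+\frac{12\sigma^2D^2k|y|^2}{r^4}-\frac{3d\sigma^2D^2k^2}{r^2}\\
 &\ge-\frac{3(M+\lambda)^2}{2\sigma^2}k^3+\frac{\sigma^2D^2}{r^2}\,k\big(6-(6+3d)k\big).
\end{align*}
Since $6-(6+3d)k\ge-(6+3d)^2k^2/24$ and $D\le M+r+R$, this is at least $-Ck^3$. It\^o's formula and Gr\"onwall's inequality finish the proof.
\end{proof}

The consensus point can block one route, but it cannot block two disjoint routes at once. This is where $d\ge2$ is essential.

\begin{lemma}[Two routes]\label{lem:routes}
Let $K_1,K_2$ be disjoint nonempty compact sets and $r>0$. There is $C$ such that
\[
 \mu_r(t)\ge e^{-C(t-s)}\min\{\rho_s(K_1),\rho_s(K_2)\}\qquad\text{whenever }t\ge s+2 .
\]
\end{lemma}

\begin{proof}
Let $x\in B_R$ and $x_i\in K_i$, and let $\nu$ be the unit vector in the direction $x_2-x_1$. Choose $y_1\in B_{r/4}(x)$ at distance at least $r/4$ from the line through $x_1$ and $x_2$, and set $y_2:=y_1+r\nu/4$. A point of the segment $S_2:=[x_2,y_2]$ and a point of $S_1:=[x_1,y_1]$ differ by
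\[
 (b-b')(y_1-x_1)+\big((1-b)|x_2-x_1|+br/4\big)\nu,\qquad b,b'\in[0,1].
\]
The norm of this vector is at least $|b-b'|r/4$. It is also at least $\min\{\dist(K_1,K_2),r/4\}-C|b-b'|$. Hence $\dist(S_1,S_2)\ge4r'$ for some $r'\in(0,r/2]$ independent of $x,x_1,x_2$.

Covering $K_i$ by finitely many balls, we can choose $x_i\in K_i$ with $\rho_s(B_{r'/2}(x_i))\ge c\rho_s(K_i)$. The two sets
\[
 I_i:=\{\tau\in[s,s+2]:\dist(m_\tau,S_i)\ge2r'\}
\]
cover $[s,s+2]$, so one of them has measure $|I_i|\ge1$. For this index, consider the path from $x_i$ to $y_i$ with velocity $\one_{I_i}(\tau)(y_i-x_i)/|I_i|$. Its speed is bounded. Whenever it moves, the ball of radius $r'$ around it has distance at least $r'$ from $m_\tau$. Lemma~\ref{lem:bump} therefore yields $\rho_t(B_{r'}(y_i))\ge ce^{-C(t-s)}\rho_s(K_i)$. Finally, $B_{r'}(y_i)\subset B_r(x)$, and the factor $c$ can be absorbed because $t-s\ge2$.
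\end{proof}

To apply this lemma we need mass at two separated places. Fix $A\ge R_0+1$ so large that $\rho_t(B_{A-1})\ge1/2$ for all $t$, and that $\mathcal L_t|\theta|^2\le-c|\theta|^2$ for $|\theta|\ge A$. This is possible because $V_t$ is bounded and $2\lambda>d\sigma^2$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $0$ on $B_A$ and equal to $1$ outside $B_{A+1}$. Define
\[
 \Ann:=\{A\le|\theta|\le A+1\},\qquad H_t:=\int\chi(\theta)|\theta|^2\,d\rho_t .
\]
Since $|z_t|\le A-1$, and by the choice of $A$,
\begin{equation}\label{eq:H}
 \rho_t(\Ann)\le V_t,\qquad H_t\le CV_t,\qquad \dot H_t\le-cH_t+C\rho_t(\Ann).
\end{equation}
Lemma~\ref{lem:routes} with $K_1=B_{A-1}$ and $K_2=\Ann$ gives
\begin{equation}\label{eq:annulus}
 \mu_r(t)\ge e^{-C(t-s)}\rho_s(\Ann)\qquad\text{for }t\ge s+2 .
\end{equation}
The next lemma transfers spread at a small scale to $H$.

\begin{lemma}[Random dilation]\label{lem:dilation}
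Let $X,X'$ be independent with law $\rho_t$. For all $\xi\in(0,1]$ and $\tau\ge1$,
\[
 H_{t+\tau}\ge\exp\Big(-C\tau-\frac{C\log^2\xi}{\tau}\Big)\,
 \E\big[|X-X'|^2\one_{\{|X-X'|\ge\xi\}}\big],
\]
with $C$ independent of $\xi$ and $\tau$.
\end{lemma}

\begin{proof}
Let $\mathsf w$ and $\mathsf w^{ij}$, $i<j$, be independent real Brownian motions, independent of $(X,X')$. Put $\mathsf W:=\mathsf w\,\mathrm{Id}+\sum_{i<j}\mathsf w^{ij}(e_ie_j^\top-e_je_i^\top)$. For $y\in\R^d$, the covariance rate of $\mathsf Wy$ is $yy^\top+(|y|^2\mathrm{Id}-yy^\top)=|y|^2\mathrm{Id}$. The affine equation
\begin{equation}\label{eq:affine}
 dY_s=-\lambda(Y_s-m_{t+s})\,ds+\sigma\,d\mathsf W_s\,(Y_s-m_{t+s})
\end{equation}
thus has the same generator as \eqref{eq:sde}. Let $Y,Y'$ solve it with the same $\mathsf W$ and with initial values $X,X'$. By uniqueness in law, both $Y_\tau$ and $Y'_\tau$ have law $\rho_{t+\tau}$. The path $m$ cancels in $Y-Y'$, and It\^o's formula gives
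\begin{equation}\label{eq:Lambda}
 |Y_\tau-Y'_\tau|=\Lambda_\tau|X-X'|,\qquad
 \Lambda_\tau:=\exp\Big(\sigma\mathsf w_\tau-\lambda\tau+\frac{d-2}2\sigma^2\tau\Big).
\end{equation}
Suppose that $\Lambda_\tau\ge2(A+1)/\xi$ and $|X-X'|\ge\xi$. Then one of $Y_\tau,Y'_\tau$ has norm at least $\max\{A+1,|X-X'|\}$. Consequently
\[
 2H_{t+\tau}\ge\mathbb P\big(\Lambda_\tau\ge2(A+1)/\xi\big)\,\E\big[|X-X'|^2\one_{\{|X-X'|\ge\xi\}}\big].
\]
The claim follows because a standard Gaussian exceeds $x\ge0$ with probability at least $ce^{-x^2}$.
\end{proof}

\begin{proposition}[Variance produces mass]\label{prop:mass}
For every $r>0$ there is $C\ge1$ such that the following holds for all $v\in(0,1/2]$.
\begin{enumerate}[label=(\roman*)]
\item $\mu_r(t)\ge e^{-C(1+t)}$ for $t\ge2$.
\item If $V_s\ge v$, then $\mu_r(t)\ge e^{-C(t-s)}$ for all $t\ge s+3+\log(1/v)$.
\item If $t\ge2$ and $V\ge v$ on $[0,(t-1)_+]$, then $\mu_r(t)\ge v^C$.
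\end{enumerate}
If $B_R\subset\supp\rho_0$, then (i) and (iii) hold for all $t\ge0$.
\end{proposition}

\begin{proof}
(i) Since $\rho_0$ is not a Dirac mass, it charges two disjoint compact sets, and Lemma~\ref{lem:routes} applies. If $B_R\subset\supp\rho_0$, then $\mu_{r/2}(0)>0$ by compactness, and Lemma~\ref{lem:bump} with a constant path covers all $t\ge0$.

(ii) Put $n:=1+\log(1/v)$, so that $t-s\ge n+2$. Apply Lemma~\ref{lem:dilation} at time $s$ with $\xi=\sqrt v$ and $\tau=n$. As $\E|X-X'|^2=2V_s\ge2v$, the expectation in that lemma is at least $v$. Hence $H_{s+n}\ge e^{-C_1n}$.

Let $C_2$ be a large constant. If $s+n<C_2n$, then $t\le(1+C_2)(t-s)$, and (i) gives the claim. Otherwise \eqref{eq:H} and the boundedness of $H$ give
\[
 e^{-C_1n}\le Ce^{-cC_2n}+C\sup_{s'\in[s+n-C_2n,\,s+n]}\rho_{s'}(\Ann).
\]
For $C_2$ large enough, some $s'$ in this interval satisfies $\rho_{s'}(\Ann)\ge ce^{-C_1n}$. Since $2\le t-s'\le(1+C_2)(t-s)$, the claim follows from \eqref{eq:annulus}.

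(iii) Use (ii) with $s=t-3-\log(1/v)$ if this number is nonnegative, and (i) otherwise.
\end{proof}

\subsection{Two Quantitative Laplace Estimates}

Both estimates use the elementary bound behind \cite[Proposition~4.5]{fkr} and \cite[Proposition~4.2]{cb2o}. If $B_r(x)\subset Q_t$ and $G\le g$ on $B_r(x)$, then for $u>0$
\begin{equation}\label{eq:laplace}
 \pi_t(G\ge g+2u)\le e^{-2\alpha u}/\mu_r(t).
\end{equation}

\begin{lemma}[Descent for convex $G$]\label{lem:descent}
Assume the hypotheses of Theorem~\ref{thm:convex}, and let $\varepsilon>0$. There are $r,u,t_*,C>0$ such that, whenever $t\ge t_*$, $V_t\le\beta\eta_0^2/4$ and $G(z_t)\ge\minG+\varepsilon$,
\begin{enumerate}[label=(\roman*)]
\item $Q_t$ contains a ball of radius $r$ on which $G\le G(z_t)-4u$;
\item if also $\alpha\ge C$ and $\mu_r(t)\ge e^{-\alpha u}$, then $G(m_t)\le G(z_t)-u$.
\end{enumerate}
\end{lemma}

\begin{proof}
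Let $\theta_G$ minimize $G$, fix $b\in(0,1)$ with $2bR_0\le\eta_0/2$, and set $x:=(1-b)z_t+b\theta_G$. Then
\[
 |x-z_t|\le\eta_0/2,\qquad G(x)\le G(z_t)-b\varepsilon,\qquad |x|\le R-b(R-|\theta_G|)+e^{-\lambda t}|z_0| .
\]
By \eqref{eq:slack}, the ball $B_r(x)$ satisfies (i) with $u:=b\varepsilon/8$, provided that $r$ is small and $t_*$ is large. For (ii), Jensen's inequality and \eqref{eq:laplace} give $G(m_t)\le\int G\,d\pi_t\le G(z_t)-2u+Ce^{-\alpha u}$.
\end{proof}

\begin{lemma}[The consensus point lies near the front]\label{lem:nearfront}
Let the front be regular on $[\ell_-,\ell_+]$, let $I\subset(\ell_-,\ell_+]$ be compact, and let $\eta>0$. There are $r,u,C>0$ such that $\ell_t\in I$, $\alpha\ge C$ and $\mu_r(t)\ge e^{-\alpha u}$ imply $|m_t-p(\ell_t)|\le\eta$.
\end{lemma}

\begin{proof}
The function $G(\theta)-G(p(\ell))$ is continuous and positive on the compact set
\[
 \{(\ell,\theta):\ell\in I,\ \theta\in Q(\ell),\ |\theta-p(\ell)|\ge\eta/2\},
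\]
so it is at least $3u$ there for some $u>0$. Choose first $\xi>0$ and then $r>0$ small. For every $\ell\in I$, the set $B_R\cap B_{2r}(p(\ell-\xi))$ contains a ball of radius $r$. By uniform continuity, $L\le\ell$ and $G\le G(p(\ell))+u$ on that ball. Now \eqref{eq:laplace} gives $|m_t-p(\ell_t)|\le\eta/2+2Re^{-\alpha u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
It suffices to prove the bound with $2\varepsilon$ in place of $\varepsilon$. We may assume $\varepsilon$ so small that $\{G\le\minG+2\varepsilon\}$ is a compact subset of the interior of $B_R$.

\textbf{Choice of the parameters.}
Take $r,u,t_*$ from Lemma~\ref{lem:descent}, and let $C_0\ge1$ be the constant of Proposition~\ref{prop:mass} for this $r$. Set
\[
 c_0:=\frac{u}{2C_0},\qquad v:=e^{-c_0\alpha}.
\]
Since $\beta\le1/2$, the hypothesis $\alpha\ge C\log(1/\beta)$ with large $C$ makes $\alpha$ as large as we wish. It also ensures $v\le\min\{V_0,\beta\eta_0^2/4\}$. Below, $o(1)$ denotes a quantity that tends to zero as $\alpha\to\infty$, uniformly in $\beta$, in time and in the solution.

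\textbf{Step 1: The collapse begins near the minimum of $G$.}
Since $V_t\to0$, there is a last time $s$ with $V_s\ge v$. On the interval $[s+3+c_0\alpha,\,s+4+c_0\alpha]$, Proposition~\ref{prop:mass}(ii) gives
\[
 \mu_r(t)\ge e^{-C_0(4+c_0\alpha)}\ge e^{-\alpha u}.
\]
By \eqref{eq:Usmall}, this interval contains a time $s'$ with $U_{s'}\le C\sqrt v$, and hence with $G(m_{s'})>G(z_{s'})-u$. As $s'\ge c_0\alpha\ge t_*$, Lemma~\ref{lem:descent}(ii) forces $G(z_{s'})<\minG+\varepsilon$.

We claim that $G(z_t)<\minG+2\varepsilon$ for all $t\ge s'$. Otherwise there are times $s'<t_1<t_2$ with
\begin{equation}\label{eq:climb}
 G(z_{t_2})-G(z_{t_1})=\varepsilon,\qquad
 \minG+\varepsilon\le G(z_t)\le\minG+2\varepsilon\quad\text{on }[t_1,t_2].
\end{equation}
We derive a contradiction. Recall that $V_t\le v$ for all $t\ge t_1$.

\textbf{Step 2: Downhill and uphill contributions.}
For $t\in[t_1,t_2]$ define
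\[
 g(\theta):=\nabla G(z_t)\cdot(\theta-z_t),\qquad
 w(\theta):=\one_{Q_t}(\theta)\,e^{-\alpha(G(\theta)-G(z_t))},\qquad N:=B_{1/\alpha}(z_t),
\]
and
\[
 Z_t:=\int w\,d\rho_t,\qquad
 P_t:=\frac1{Z_t}\int\big(g(1-w)\big)_+\,d\rho_t,\qquad
 J_t:=\int_{N^c}|\theta-z_t|\,d\rho_t .
\]
By \eqref{eq:slack} and the choice of $\varepsilon$, we have $N\subset Q_t$. On $N$ it follows that $c\le w\le C$ and $|w-1|\le C\alpha|\theta-z_t|$. Moreover $\rho_t(N^c)\le\alpha^2V_t=o(1)$ and $J_t\le\alpha V_t$. In particular $Z_t\ge c$ and $P_t\le C$.

Since $\int g\,d\rho_t=0$, equation \eqref{eq:moments} yields
\[
 \frac{d}{dt}G(z_t)=\frac\lambda{Z_t}\int g(w-1)\,d\rho_t
 =-\lambda P_t+\frac\lambda{Z_t}\int\big(g(w-1)\big)_+\,d\rho_t .
\]
By convexity $G-G(z_t)\ge g$, so $w\le1$ wherever $g\ge0$. Thus $g(w-1)$ is positive only where $g<0$ and $w<1$, and there it is at most $|g|$. At such a point of $N$,
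\[
 0<G(\theta)-G(z_t)\le g(\theta)+C|\theta-z_t|^2 .
\]
This gives $|g|\le C|\theta-z_t|^2$ and $1-w\le C\alpha|\theta-z_t|^2\le C/\alpha$. We obtain
\begin{equation}\label{eq:balance}
 \frac d{dt}G(z_t)\le-\lambda P_t+\frac C\alpha V_t+CJ_t .
\end{equation}
The next two steps compare the integrals of the last two terms with $\mathcal P:=\int_{t_1}^{t_2}P_t\,dt$.

\textbf{Step 3: The variance term.}
Let $F:=\{w\ge e^{c_0\alpha/4}\}$. On $F$ we have $w\ge2$ and $g\le G-G(z_t)\le-c_0/4$, so that $g(1-w)\ge c_0w/8$. Hence
\begin{equation}\label{eq:heavy}
 \int_Fw\,d\rho_t\le\frac{8Z_tP_t}{c_0},\qquad
 \int_{N^c}w\,d\rho_t\le\alpha^2e^{c_0\alpha/4}V_t+\frac{8Z_tP_t}{c_0}.
\end{equation}
Split the integral in $Z_t(m_t-z_t)=\int(\theta-z_t)(w-1)\,d\rho_t$ over $N$ and $N^c$. Since $w$ is supported in $B_R$,
\[
 U_t\le\frac1{Z_t}\Big(C\alpha V_t+J_t+C\int_{N^c}w\,d\rho_t\Big)\le C\alpha^2e^{c_0\alpha/4}V_t+CP_t .
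\]
Using $V_t\le e^{-c_0\alpha}$ and $P_t\le C$, we find $U_t^2\le o(1)V_t+CP_t$. Then \eqref{eq:moments} gives $\dot V_t\le-cV_t+CP_t$, and therefore
\begin{equation}\label{eq:intV}
 \int_{t_1}^{t_2}V_t\,dt\le Cv+C\mathcal P .
\end{equation}

\textbf{Step 4: The tail term.}
We first show that
\begin{equation}\label{eq:annP}
 \rho_{t-2}(\Ann)\le CvP_t\qquad\text{for }t\in[t_1+2,t_2].
\end{equation}
If $P_t>c_0/16$, this follows from $\rho_{t-2}(\Ann)\le V_{t-2}\le v$. If $P_t\le c_0/16$, the second bound in \eqref{eq:heavy} gives $Z_t\le C+Z_t/2$, so $Z_t\le C$. On the ball of Lemma~\ref{lem:descent}(i) we have $w\ge e^{4\alpha u}\ge1/v$, so this ball lies in $F$. The first bound in \eqref{eq:heavy} then gives $\mu_r(t)\le CvP_t$, and \eqref{eq:annulus} proves \eqref{eq:annP}.

Next apply Lemma~\ref{lem:dilation} with $\xi=1/(2\alpha)$ and $\tau=1$. The event $|X'-z_t|\le\xi$ has probability at least $1/2$. If it occurs and $X\notin N$, then $|X-X'|\ge|X-z_t|/2\ge\xi$. The expectation in the lemma is therefore at least $J_t/(8\alpha)$, and
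\begin{equation}\label{eq:JH}
 J_t\le e^{C\log^2\alpha}H_{t+1}.
\end{equation}
If $t_2-t_1>3$, integrating the last inequality in \eqref{eq:H} and using \eqref{eq:annP} gives
\[
 \int_{t_1}^{t_2-2}H_t\,dt\le CH_{t_1}+C\int_{t_1}^{t_2-2}\rho_t(\Ann)\,dt\le Cv(1+\mathcal P).
\]
We use \eqref{eq:JH} for $t\le t_2-3$ and $J_t\le\alpha v$ for the remaining times. Whatever the length of $[t_1,t_2]$, this yields
\begin{equation}\label{eq:intJ}
 \int_{t_1}^{t_2}J_t\,dt\le3\alpha v+Ce^{C\log^2\alpha}v(1+\mathcal P)=o(1)(1+\mathcal P).
\end{equation}

\textbf{Conclusion.}
Integrate \eqref{eq:balance} over $[t_1,t_2]$ and insert \eqref{eq:climb}, \eqref{eq:intV} and \eqref{eq:intJ}. The result is
\[
 \varepsilon\le\big(-\lambda+o(1)\big)\mathcal P+o(1),
\]
which is impossible for large $\alpha$. This proves the first assertion. The second follows from it and Lemma~\ref{lem:dirac}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

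\begin{proof}
Take $r,u$ from Lemma~\ref{lem:nearfront} with $I=[\minL+\delta_q,\ell_+]$ and $\eta=\eta_0$. Set
\[
 v:=\beta\min\Big\{\frac{\eta_0^2}4,\ \frac{d\sigma^2\eta_0^2}{1+2\lambda},\ V_0e^{-2\lambda(t_0+3)}\Big\},\qquad v':=e^{-2\lambda}v .
\]
We prove $V_t\ge v'$ on $[0,t_1]$ by induction over intervals of length one. For $t\le t_0+3$ it follows from \eqref{eq:Vlower}.

Let $t\in(t_0+3,t_1]$ and assume that $V\ge v'$ on $[0,t-1]$. By Proposition~\ref{prop:mass}(iii) and the hypothesis on $\alpha$,
\[
 \mu_r(s)\ge(v')^C\ge e^{-\alpha u}\qquad\text{for }s\in[t-1,t].
\]
Suppose that $V_t<v'$. Then $V<v$ on $[t-1,t]$ by \eqref{eq:Vlower}, and \eqref{eq:Usmall} provides $s\in[t-1,t]$ with $|m_s-z_s|\le\eta_0$. By \eqref{eq:slack} and $z_s\in K$,
\begin{equation}\label{eq:levelgap}
 L(z_s)+\tfrac34\delta_q\le\ell_s\le L(z_s)+\tfrac54\delta_q\le\ell_+ .
\end{equation}
The bound $\ell_s\ge\minL+\delta_q$ always holds, so $\ell_s\in I$. Lemma~\ref{lem:nearfront} gives $|m_s-p(\ell_s)|\le\eta_0$. Using the definition of $\eta_0$ twice, we find
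\[
 \ell_s=L(p(\ell_s))\le L(m_s)+\tfrac14\delta_q\le L(z_s)+\tfrac12\delta_q,
\]
contrary to \eqref{eq:levelgap}. Hence $V_t\ge v'$. The last assertion follows from Lemma~\ref{lem:dirac}.
\end{proof}

\section{Proof Details for Section~\ref{sec:results2}}\label{sec:proofs2}

\subsection{Proof Sketch}

Weak noise keeps the variance small, so \eqref{eq:quantile} gives $\ell_t\approx L(z_t)+\delta_q$. On a regular front and for large $\alpha$, the mean then approximately solves
\[
 \dot z=\lambda\big(p(L(z)+\delta_q)-z\big).
\]
For convex $G$, the function $G$ decreases along this equation. Near the front, $L$ increases along it at speed about $\lambda\delta_q$. Away from the front, it can have an attracting periodic orbit. The three proofs below establish the corresponding facts for \eqref{eq:sde}. In this section, the thresholds for $\alpha$ and all times may depend on $\beta$.

\subsection{Proof of Theorem~\ref{thm:limit}}

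\begin{proof}
Let $\nabla^2G\ge\gamma\,\mathrm{Id}$ with $\gamma>0$. Fix $\varepsilon_0>0$ and decrease $\eta_0$ so that $B_{\eta_0}(z)\subset B_R$ whenever $G(z)\le\minG+3\varepsilon_0$.

\textbf{A Lyapunov function.}
Suppose that $G(z_t)\le\minG+3\varepsilon_0$ and $V_t\le\beta\eta_0^2/4$. By \eqref{eq:slack}, $B_{\eta_0}(z_t)\subset Q_t$, so $\rho_t(Q_t)\ge1/2$ and
\[
 \Big|\int_{Q_t}(\theta-z_t)\,d\rho_t\Big|=\Big|\int_{Q_t^c}(\theta-z_t)\,d\rho_t\Big|\le\frac{V_t}{\eta_0}.
\]
Reweighting by a decreasing function of $G$ cannot increase the average of $G$. Together with Jensen's inequality and Taylor's formula, this gives
\[
 G(m_t)\le\int G\,d\pi_t\le\frac1{\rho_t(Q_t)}\int_{Q_t}G\,d\rho_t\le G(z_t)+MV_t,
\]
where $M$ is independent of $\alpha$ and $\sigma$.

Choose $\sigma_0$ with $d\sigma_0^2\le\lambda$ and $(M+1)d\sigma_0^2\le\lambda\gamma/4$. For $\sigma\le\sigma_0$, equation \eqref{eq:moments} gives $V_t\le V_0e^{-\lambda t}+4R_0^2d\sigma^2/\lambda$. After decreasing $\sigma_0$, there is thus a time $t'$ independent of $\alpha$ with
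\[
 V_t\le\min\{\beta\eta_0^2/4,\ \varepsilon_0/(M+1)\}\qquad\text{for }t\ge t' .
\]
Set $\Psi_t:=G(z_t)-\minG+(M+1)V_t$. Strong convexity gives $\frac d{dt}G(z_t)\le\lambda(G(m_t)-G(z_t))-\lambda\gamma U_t^2/2$. Hence
\begin{equation}\label{eq:lyapunov}
 \dot\Psi_t\le-\lambda V_t-\frac{\lambda\gamma}4U_t^2\qquad\text{if }t\ge t'\text{ and }\Psi_t\le3\varepsilon_0 .
\end{equation}

\textbf{Descent in bounded time.}
Fix $\sigma\le\sigma_0$ and $\varepsilon'\in(0,\varepsilon_0]$. Take $r,u,t_*$ from Lemma~\ref{lem:descent} for $\varepsilon'$, and let $t'':=\max\{2,t_*,t'\}$. For any given $T_1$ and all large $\alpha$, Proposition~\ref{prop:mass}(i) and Lemma~\ref{lem:descent}(ii) show that
\begin{equation}\label{eq:descent}
 t\in[t'',T_1],\quad G(z_t)\ge\minG+\varepsilon'\quad\Longrightarrow\quad G(m_t)\le G(z_t)-u .
\end{equation}
So $G(z_t)$ decreases at rate at least $\lambda u$ from time $t''$ until it is at most $\minG+\varepsilon_0$. At that time $\Psi\le2\varepsilon_0$. By \eqref{eq:lyapunov}, $\Psi$ is nonincreasing from then on, also beyond $T_1$.

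If $\Psi_t>(M+2)\varepsilon'$ at a later time $t\le T_1$, then either $V_t>\varepsilon'$, or $U_t\ge u/C$ by \eqref{eq:descent}. In both cases \eqref{eq:lyapunov} gives $\dot\Psi_t\le-c$, with $c$ independent of $\alpha$ and $T_1$. Choosing $T_1$ large and then $\alpha$ large, we obtain $\Psi_t\le(M+2)\varepsilon'$ for all $t\ge T_1$. Since $W_2^2(\rho_t,\delta_{\theta_G})=|z_t-\theta_G|^2+V_t\le(1+2/\gamma)\Psi_t$, it remains to take $\varepsilon'$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}

\begin{proof}
Constants in this proof depend only on the data named in the theorem. We rescale time so that $\lambda=1$, and write $\delta=\delta_q$ and
\[
 y_t:=L(z_t),\qquad D_t:=|z_t-p(y_t)|,\qquad S_t:=\sqrt{V_t/\beta}.
\]
Initially $|y_0-a|+D_0+S_0\le C\omega$. Fix a small constant $c_1$, and take the constant $c$ of the theorem much smaller. Let $\bar t$ be the first time at which
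\begin{equation}\label{eq:exits}
 y_t=b,\quad\text{or}\quad y_t=a-c_1,\quad\text{or}\quad D_t+S_t=c_1,\quad\text{or}\quad t=2(b-a+1)/\delta .
\end{equation}

On $[0,\bar t\,]$, the implication \eqref{eq:quantile} with $\eta=2S_t$ gives $|\ell_t-y_t-\delta|\le CS_t$. Thus $\ell_t$ stays in a fixed compact subset of $(\ell_-,\ell_+)$. The time $\bar t$ is bounded independently of $\alpha$. Proposition~\ref{prop:mass}(i) and Lemma~\ref{lem:nearfront} therefore give $|m_t-p(\ell_t)|\le\delta^2$ on $[0,\bar t\,]$ for large $\alpha$. It follows that
\[
 |m_t-p(y_t)|\le C(\delta+S_t),\qquad U_t\le D_t+C(\delta+S_t).
\]
By Taylor's formula and $L(p(\ell_t))=\ell_t$,
\begin{equation}\label{eq:ydot}
 \dot y_t=L(m_t)-y_t+O(U_t^2)=\delta+O(S_t+\delta^2+D_t^2).
\end{equation}
For almost every $t$,
\[
 \frac d{dt}\big(z_t-p(y_t)\big)=-\big(z_t-p(y_t)\big)+\big(m_t-p(y_t)\big)-\frac d{dt}p(y_t),
\]
so $\dot D_t\le-D_t+C(\delta+S_t+D_t^2)$. For small $c_1$ and $\kappa$, this inequality and \eqref{eq:moments} yield
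\[
 \frac d{dt}D_t^2\le-D_t^2+C_1(\delta^2+S_t^2),\qquad
 \frac d{dt}S_t^2\le-S_t^2+C_1\kappa^2(D_t^2+\delta^2).
\]
If $4C_1^2\kappa^2\le1$, then $\Phi:=D^2+2C_1S^2$ satisfies $\dot\Phi\le-\Phi/2+C\delta^2$. We solve this inequality and insert the result into the one for $S^2$, obtaining
\begin{equation}\label{eq:DS}
 D_t\le C(\omega e^{-t/4}+\delta),\qquad S_t\le C(\omega e^{-t/4}+\kappa\delta).
\end{equation}
Integrating \eqref{eq:ydot} now gives $|y_t-a-\delta t|\le C\omega+C(\kappa+\delta)\delta t$. For small $c$, these bounds exclude the last three alternatives in \eqref{eq:exits}, so $y_{\bar t}=b$. The Wasserstein bound follows from \eqref{eq:DS} and $W_2^2(\rho_t,\delta_{p(y_t)})=D_t^2+V_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}

\begin{proof}
\textbf{The curve.}
We use the first three Chebyshev polynomials to define
\[
 p(\ell):=(\ell,\ 2\ell^2-1,\ 4\ell^3-3\ell,\ 0,\dots,0).
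\]
Let $x(s)$, $s\in\R/\pi\mathbb Z$, have the components
\[
 x_k(s):=\frac{\cos(2ks-\varphi_k)}{\sqrt{1+4k^2}},\qquad\varphi_k:=\arctan(2k),\qquad k=1,2,3,
\]
with all other components zero. Then
\begin{equation}\label{eq:orbit}
 x(s)+x'(s)=p(\cos2s).
\end{equation}
The image $\Gamma$ of $x$ is disjoint from $p(\R)$, because
\[
 |x(s)|^2\le\tfrac15+\tfrac1{17}+\tfrac1{37}<\tfrac7{16}\le\ell^2+(2\ell^2-1)^2 .
\]
In particular $x'$ never vanishes.

To check injectivity, put $\psi:=2s-\varphi_1$. Two parameters with the same value of $x_1$ correspond to $\psi$ and $\pm\psi$. The values of $x_k$ at $\psi$ and $-\psi$ agree only if $\sin(k\psi)\sin(k\varphi_1-\varphi_k)=0$. The second factor is nonzero for $k=2,3$, since
\[
 (1+2i)^2(1-4i)=13+16i,\qquad(1+2i)^3(1-6i)=-23+64i .
\]
So $\sin2\psi=\sin3\psi=0$, which means $\psi=-\psi$ modulo $2\pi$. Hence $\Gamma$ is a smooth simple closed curve.

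\textbf{The objectives.}
Fix a closed tubular neighborhood of $\Gamma$ that is disjoint from $p(\R)$. On it, the nearest point of $\Gamma$ to $\theta$ is $x(s(\theta))$, with $s(\theta)$ smooth. Set $L(\theta):=\cos(2s(\theta))$ on the tube and $L(\theta):=\theta_1$ near $p([-2,2])$. Extend $L$ to a smooth coercive function with null level sets and a unique global minimizer, located in the interior of $B_R$ and of value less than $-2$. Define
\[
 G(\theta):=-L(\theta)+|\theta-p(L(\theta))|^2 .
\]
For $\ell\in[-2,2]$ we have $p(\ell)\in B_R$ and $L(p(\ell))=\ell$. Also $G\ge-\ell$ on $Q(\ell)$, with equality exactly at $p(\ell)$. The front is thus regular on $[-2,2]$.

\textbf{The dynamics.}
In the rest of the proof, $C'$ and $c'$ denote constants that depend only on the construction. Let $f_t:=m_t-p(L(z_t))$. While $z_t$ is in the tube, write $s_t:=s(z_t)$. By \eqref{eq:moments} and \eqref{eq:orbit},
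\begin{equation}\label{eq:tube}
 \dot z_t=\lambda(m_t-z_t)=\lambda\big(x'(s_t)+(x(s_t)-z_t)+f_t\big).
\end{equation}
Again by \eqref{eq:moments}, $V_t\le\max\{V_0,4R^2d\sigma^2/\lambda\}\le C'c^2h^2\beta$ for all $t$. Hence $V_t\le h^2$ for small $c$, and \eqref{eq:quantile} gives $|\ell_t-L(z_t)|\le C'ch$. Take $r,u$ from Lemma~\ref{lem:nearfront} with $I=[-3/2,3/2]$ and $\eta=h/2$. For small $c$ and large $\alpha$,
\begin{equation}\label{eq:fsmall}
 \dist(z_t,\Gamma)\le h,\quad\mu_r(t)\ge e^{-\alpha u}\quad\Longrightarrow\quad|f_t|\le h/2+C'ch<h .
\end{equation}
In particular $|f_0|<h$ for large $\alpha$.

Suppose that $\bar t<\infty$ is the first time with $|f_{\bar t}|=h$. Since $z_t-x(s_t)$ is orthogonal to $x'(s_t)$, equation \eqref{eq:tube} gives
\[
 \frac12\frac d{dt}\dist(z_t,\Gamma)^2\le\lambda\dist(z_t,\Gamma)\big(h-\dist(z_t,\Gamma)\big).
\]
So $\dist(z_t,\Gamma)\le h$ on $[0,\bar t\,]$. There $U_t\ge\min|x'|-2h\ge c'$, and \eqref{eq:moments} yields
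\[
 V_t\ge v:=\min\Big\{\frac12,\ V_0,\ \frac{d\sigma^2(c')^2}{2\lambda}\Big\}.
\]
By Proposition~\ref{prop:mass}(iii), $\mu_r(\bar t\,)\ge v^C$. This bound depends on neither $\alpha$ nor $\bar t$. For large $\alpha$, the implication \eqref{eq:fsmall} therefore gives $|f_{\bar t}|<h$, a contradiction.

Thus $|f_t|<h$ and $\dist(z_t,\Gamma)\le h$ for all $t$. Since $\nabla s(x(s))\cdot x'(s)=1$, equation \eqref{eq:tube} gives $\dot s_t\ge\lambda(1-C'h)\ge\lambda/2$. The parameter $s$ has period $\pi$, which completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For conflicting objectives and large $\alpha$, the approach of mean-field \CBO{} to the bi-level solution does not continue to a consensus there. The slack is granted anew whenever the quantile rises, so an arbitrarily small slack changes the long-time behavior. For convex $G$ the only possible resting places are near the minimizers of $G$. For weak noise the swarm moves along the Pareto front on the time scale $1/(\lambda\delta_q)$. The stopping time in the known convergence theorem is therefore an essential part of its statement. Removing the slack does not guarantee a consensus either.

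Several questions remain open. For fixed noise and very small $\beta$, our results do not decide whether the swarm escapes or keeps oscillating close to $\tg$. We have not shown that the factor $\log(1/\beta)$ in the condition on $\alpha$ is necessary. Finally, all statements concern the mean-field model with isotropic noise. They make no claim about the finite-particle algorithm implemented in~\cite{cb2o}, which uses no slack.

\begin{thebibliography}{99}

\bibitem{bianchi} P.~Bianchi, R.-A.~Dragomir and V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907, 2025.

\bibitem{carrillo} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck and O.~Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.} 28, 2018.

\bibitem{soft} Y.~Chao, X.~Sun, K.~Riedl, M.~Khadiv and J.~Etesami. Convergence of consensus-based particle methods for nonconvex bi-level optimization. arXiv:2605.19667, 2026.

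\bibitem{freezing} M.~Fornasier, H.~Huang, J.~Klemenc and G.~Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

\bibitem{fkr} M.~Fornasier, T.~Klock and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34, 2024.

\bibitem{positivity} M.~Fornasier and L.~Sun. Regularity and positivity of solutions of the consensus-based optimization equation: unconditional global convergence. Preprint, 2025.

\bibitem{attack} N.~Garc\'ia Trillos, A.~K.~Akash, S.~Li, K.~Riedl and Y.~Zhu. Defending against diverse attacks in federated learning through consensus-based bi-level optimization. Preprint, 2024.

\bibitem{cb2o} N.~Garc\'ia Trillos, S.~Li, K.~Riedl and Y.~Zhu. CB\textsuperscript{2}O: Consensus-based bi-level optimization. arXiv:2411.13394, 2024.

\bibitem{haimes} Y.~Y.~Haimes, L.~S.~Lasdon and D.~A.~Wismer. On a bicriterion formulation of the problems of integrated system identification and system optimization. \emph{IEEE Trans. Syst. Man Cybern.} 1, 1971.

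\bibitem{rescaled} H.~Huang, H.~Kouhkouh and L.~Sun. Faithful global convergence for the rescaled consensus-based optimization. arXiv:2503.08578, 2025.

\bibitem{pinnau} R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27, 2017.

\bibitem{tversky} A.~Tversky. Intransitivity of preferences. \emph{Psychol. Rev.} 76, 1969.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{sec:appendix}

Call a probability measure \emph{admissible} if it is absolutely continuous and its support contains $\tg$.

\begin{lemma}\label{lem:existence}
The map $m[\cdot]$ is well defined and weakly continuous at every admissible measure. If $\rho_0$ is admissible, a solution exists on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\varrho$ be admissible. The level sets of $L$ are $\varrho$-null, so $\ell[\varrho]>\minL$. Hence $Q(\ell[\varrho])$ contains a ball around $\tg$ and has positive mass. If $\varrho_n\to\varrho$ weakly, the quantiles $q_a[\varrho_n]$ are uniformly bounded on $[\beta/2,\beta]$ and converge for almost every $a$. Thus $\ell[\varrho_n]\to\ell[\varrho]$. Since $\{L=\ell[\varrho]\}\cup\partial B_R$ is $\varrho$-null, we get $m[\varrho_n]\to m[\varrho]$.

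Now consider \eqref{eq:sde} with admissible $\rho_0$ and any continuous path $m$ in $B_R$. By \eqref{eq:affine} and \eqref{eq:Lambda}, $\rho_t$ is a mixture of images of $\rho_0$ under similarities whose ratio $\Lambda_t$ does not depend on $m$. For fixed $t$, these laws are therefore absolutely continuous uniformly in $m$. Lemma~\ref{lem:bump} bounds their mass near $\tg$ from below, also uniformly in $m$. So these laws and all their weak limits are admissible.

Define $\rho^n$ successively on intervals of length $1/n$, using $m^n_t:=m[\rho^n_{(t-1/n)_+}]$ in \eqref{eq:sde}. The curves $\rho^n$ have bounded second moments and are equicontinuous in $W_2$. A subsequence converges weakly, locally uniformly in time, to a continuous curve $\rho$ of admissible measures. Along it $m^n_t\to m[\rho_t]$ for all $t$. The standard stability estimate for equations with Lipschitz coefficients shows that $\rho$ is a solution.
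\end{proof}

\begin{lemma}\label{lem:dirac}
Let $\delta_q>0$. If a solution converges weakly to $\rho_\infty$ as $t\to\infty$, then $V_t\to0$ and $\rho_\infty$ is the Dirac mass at $\lim_{t\to\infty}z_t$.
\end{lemma}

\begin{proof}
Choose $k\in(2,4]$ with $2\lambda>(d+k-2)\sigma^2$. Then $\mathcal L_t|\theta|^k\le-c|\theta|^k+C$, so the $k$-th moments are bounded. Hence $z_t$ and $V_t$ converge to the mean $z_\infty$ and the variance $V_\infty$ of $\rho_\infty$. By \eqref{eq:moments},
\[
 \int_t^{t+1}m_s\,ds\to z_\infty,\qquad
 \int_t^{t+1}|m_s-z_\infty|^2\,ds\to\zeta:=\frac{2\lambda-d\sigma^2}{d\sigma^2}V_\infty .
\]
Let $f\in C_c^\infty(\R^d)$. Letting $t\to\infty$ in It\^o's formula on $[t,t+1]$ gives
\[
 \int\Big(-\lambda(\theta-z_\infty)\cdot\nabla f+\frac{\sigma^2}2\big(|\theta-z_\infty|^2+\zeta\big)\Delta f\Big)\,d\rho_\infty=0 .
\]
Suppose that $\zeta>0$. By elliptic regularity and the strong maximum principle, $\rho_\infty$ has a smooth positive density, so it is admissible. Then $m_t$ converges by Lemma~\ref{lem:existence}. Its limit must be $z_\infty$, which gives $\zeta=0$, a contradiction. Hence $V_\infty=0$.
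\end{proof}

\begin{lemma}\label{lem:front}
Let $L$ and $G$ be $C^2$ near $\tg$, with $\nabla^2L(\tg)$ positive definite and $\nabla G(\tg)\ne0$. Then the front is regular on $[\minL,\ell_+]$ for some $\ell_+>\minL$, and $p$ is $C^1$ on $(\minL,\ell_+]$.
\end{lemma}

\begin{proof}
There is a ball $B\subset B_R$ around $\tg$ on which $L+sG$ is strongly convex for all small $s\ge0$. By the implicit function theorem, its minimizer $\theta(s)$ on $B$ is $C^1$ in $s$, with $\theta(0)=\tg$. For small $s>0$,
\[
 \frac d{ds}L(\theta(s))=s\,\nabla G^\top(\nabla^2L+s\nabla^2G)^{-1}\nabla G>0,
\]
where all derivatives are taken at $\theta(s)$. If $s>0$, $\theta\in B\setminus\{\theta(s)\}$ and $L(\theta)\le L(\theta(s))$, then strict minimality gives $G(\theta)>G(\theta(s))$.

As $\ell\downarrow\minL$, every accumulation point of minimizers of $G$ on $Q(\ell)$ solves \eqref{eq:bilevel} and thus equals $\tg$. For $\ell$ close to $\minL$, all these minimizers therefore lie in $B$. It follows that $p(L(\theta(s)))=\theta(s)$ for small $s\ge0$, which proves the claim.
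\end{proof}

\end{document}
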